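# Approximation limits of hypothesis assignment for cooperative estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the hypothesis assignment problem of Paritosh, Atanasov and Martinez. Each of $n$ agents tracks at most $k$ of $m$ hypotheses, each hypothesis is tracked by a connected set of agents, and a diversity score with nonnegative terms is maximized. We ask what fraction of the optimal score can be guaranteed in polynomial time. First, for fully connected networks with $n\ge m^2$, the threshold for every fixed $k$ is exactly**
$$c_k=1-\binom{2k}{k}4^{-k}.$$
**Every smaller ratio is achievable, and every larger one is NP-hard, even for scalar Gaussian sensors. Second, when only the storage constraints are kept, we find the exact threshold for rewards on groups of up to $r$ agents, for all fixed $k\ge1$ and $r\ge2$. This settles the approximability of welfare maximization with rank-$r$ positive hypergraph valuations and $k$ copies of each item. Third, for the full problem on arbitrary networks, no constant ratio is achievable unless P = NP.**

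## I. Introduction

Sensors that estimate a common parameter usually store and exchange one belief per hypothesis. Paritosh, Atanasov and Martinez [1] reduce this cost by giving each agent only some of the hypotheses. They choose the subsets by maximizing a diversity score with a mixed integer program, which has no polynomial bound on its running time. This paper determines how much of the score must be given up when that step is made efficient.

*Literature review:* The authors of [1] attribute the difficulty of the assignment to its connectivity constraint. They state that without it the problem can be solved in polynomial time through the Lovász extension. Their later work [2] takes the agents' subsets as given.

With storage constraints alone, the problem is a combinatorial auction in which hypotheses are bidders and agents are items in $k$ copies. For $k=1$ and rewards on groups of at most $r$ items, Abraham et al. [3] achieve the ratio $1/r$ with the rounding of Kleinberg and Tardos [4]. They ask for the best possible ratio as a function of $r$. The hardness bounds quoted in [3], [5] come from independent sets and $r$-set packing. The hardness factor for set packing has since grown from $\Omega(r/\log r)$ [6] to $\Omega(r)$ [7], with further progress in [8], [9]. This route cannot reach the factor $r$, because weighted set packing is approximable within $(r+1)/2+\epsilon$ [10]. We know of no previously published exact threshold for any $k$.

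Our reductions start from Feige's coverage construction [11], in the multiple-cover form of Barman, Fawzi and Fermé [12]. We use it at all cover sizes at once, as in [13]. Coverage hardness was transferred to submodular welfare in [14], and recursive composition was used for Steiner problems in [15]. Our algorithm uses the viewpoint of Border's theorem [16] on interim allocation probabilities.

*Statement of Contributions:* First, we prove that exceeding $c_k$ is NP-hard on fully connected networks (Theorem 1). Connectivity is automatic there, so the polynomial-time claim in [1] fails unless P = NP. The same reduction shows that the ratio $1/r$ of [3] is optimal for every $r\ge2$. Second, we rule out every constant ratio on arbitrary networks, unless P = NP (Theorem 2). Third, we give a deterministic algorithm that matches the first bound for the storage-only problem with nonnegative rewards (Theorem 3). On a fully connected network, restoring coverage costs a factor $1-2m/(nk)$ (Corollary 1). The main technical step is an inequality for Gamma variables. It shows that large fractional assignments can be rounded as well as infinitesimal ones.

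## II. Problem Formulation

Agents $\mathcal N=\{1,\dots,n\}$ communicate over a connected undirected graph $\mathcal G=(\mathcal N,\mathcal E)$. The hypothesis set $\Theta$ has size $m$. Agent $i$ has observation models $\mathrm{pz}_i(\cdot|\theta)$ and a storage limit $1\le m_i\le m$, and we write $k=\min_i m_i$. An assignment gives agent $i$ a set $\Theta_i\subseteq\Theta$. The agents tracking $\theta$ form the set $\mathcal V(\theta)=\{i:\theta\in\Theta_i\}$.

**Hypothesis assignment.** The problem in [1, Eqns. (1)–(5)] has four ingredients.

*a) Diversity:* With $\mathrm{D_{KL}}(p,p')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)$ and entropy $\mathrm H$, maximize
$$F=\sum_{\theta}\Big[\sum_{\substack{\{i,j\}\in\mathcal E\\ i,j\in\mathcal V(\theta)}}\mathrm{D_{KL}}(\mathrm{pz}_i(\cdot|\theta),\mathrm{pz}_j(\cdot|\theta))+\sum_{i\in\mathcal V(\theta)}\mathrm H(\mathrm{pz}_i(\cdot|\theta))\Big].\tag{1}$$

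*b) Connectivity:* Every $\mathcal V(\theta)$ induces a connected subgraph.

*c) Storage:* $0<|\Theta_i|\le m_i$ for every $i$.

*d) Coverage:* Every $\mathcal V(\theta)$ is nonempty.

We assume that the terms in (1) are nonnegative and are supplied as rational numbers. An algorithm *achieves ratio* $c$ if it always returns a feasible assignment worth at least $c$ times the optimum.

**Storage-only assignment of rank $r$.** Fix $r\ge2$. Given a list of weights $w_{e\theta}\ge0$ on sets $e\subseteq\mathcal N$ with $1\le|e|\le r$, solve
$$\max\sum_{e,\theta}w_{e\theta}\,\mathbf 1[e\subseteq\mathcal V(\theta)]\quad\text{subject to }|\Theta_i|\le m_i.\tag{2}$$
Dropping connectivity and coverage from hypothesis assignment gives an instance with $r=2$.

**The threshold.** Let $\Gamma_s$ be a sum of $s$ independent exponential variables of mean one. Define
$$W=\frac{\Gamma_k}{k},\qquad g(t)=\mathbb P(W>t),\qquad L(t)=\int_t^\infty g,\qquad c_{k,r}=\int_0^\infty g^r .$$
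Thus $L(t)=\mathbb E(W-t)^+$, and $c_{k,r}$ is the expected minimum of $r$ independent copies of $W$. In particular, $c_{1,r}=1/r$. For $r=2$, take an independent copy $\Gamma_k'$. Size-biasing and merging two Poisson processes give
$$c_{k,2}=2\,\mathbb P(\Gamma_{k+1}<\Gamma_k')=2\,\mathbb P\big(\mathrm{Bin}(2k,\tfrac12)>k\big)=c_k .$$

If $X$ is a sum of independent Bernoulli variables with $\mathbb EX=\lambda$, then for every integer $s\ge1$,
$$\mathbb E\min(s,X)\ \ge\ \mathbb E\min(s,\mathrm{Poi}(\lambda))=\mathbb E\min(\Gamma_s,\lambda).\tag{3}$$
The inequality holds for every concave function of $X$ [12, Lemma 2.2]. The two sides of the equality vanish at $\lambda=0$ and have the same derivative, $\mathbb P(\Gamma_s>\lambda)$. In particular, $\mathbb E\min(k,\mathrm{Poi}(kt))=k(1-L(t))$.

## III. Hardness of hypothesis assignment

This section encodes edge rewards in Gaussian models and constructs a hard set system. We then apply both to fully connected networks and to general ones.

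### A. Properties of the optimization problem

**Proposition 1.** *Identify $\Theta$ with $\{1,\dots,m\}$. Given signs $\sigma_{i\theta}\in\{-1,0,1\}$ and $M\ge2$, let $\mathrm{pz}_i(\cdot|\theta)=N(\theta,M^{1+\sigma_{i\theta}})$. For an assignment, let $Q$ count the pairs of a hypothesis $\theta$ and an edge $\{i,j\}\subseteq\mathcal V(\theta)$ with $\sigma_{i\theta}\sigma_{j\theta}=-1$. Then all terms of (1) are nonnegative, and*
$$|2F/M^2-Q|\le 4mn^2/M .$$

*Proof.* Two Gaussians with equal means and variance ratio $a$ have $\mathrm{D_{KL}}=(a+1/a)/2-1$. This is within $1$ of $M^2/2$ when the signs are opposite, and lies in $[0,M/2]$ otherwise. Each entropy lies in $[0,2M]$. The errors therefore total at most $2n^2M$ per hypothesis. □

A polynomially large $M$ thus transfers any constant gap in $Q$ to $F$. Rounding the entropies to rationals does not affect this.

We use the following form of the PCP and parallel repetition theorems [17], [11]. For every $\delta>0$ there are constants $q,q'$ for which the following *Label Cover* problem is NP-hard. The input is a biregular bipartite graph on $A\cup B$, with a map $\phi_{ab}:\mathbb Z_q\to[q']$ on each edge. One must distinguish instances where some labeling satisfies $\phi_{ab}(\ell_a)=\ell_b$ on all edges from instances where every labeling does so on at most a fraction $\delta$.

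**Lemma 1** (after [11]–[13])**.** *Fix $k\ge1$ and $\eta\in(0,1)$. For some constant $q$, the following problem is NP-hard. Given sets $S_{v,\ell}\subseteq\Omega$, indexed by $[\kappa]\times\mathbb Z_q$ and each of size $k|\Omega|/\kappa$, distinguish between two cases.*

*YES: For some labels $\ell_v$, each point lies in exactly $k$ of the sets $S_{v,\ell_v}$.*

*NO: Every set $I$ of indices satisfies*
$$\frac1{k|\Omega|}\sum_{x\in\Omega}\min\big(k,\ |\{\iota\in I:x\in S_\iota\}|\big)\le 1-L(|I|/\kappa)+\eta.\tag{4}$$

*Proof.* Choose $T\ge1$ with $L(T)\le\eta$, and put
$$\beta=3T/\eta,\qquad h=\lceil3\beta k^2/\eta\rceil,\qquad\delta=\eta/(3\beta^2h^4).$$
Take a Label Cover instance for this $\delta$. A *test* $\tau=(b;a_1,\dots,a_h)$ consists of $b\in B$ and a sequence of its neighbors, with repetitions allowed.

A point of $\Omega$ is a test together with a sequence $\xi_1,\dots,\xi_{q'}$ of $k$-subsets of $[h]$. For $v=(j,a)\in[h]\times A$, let
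$$S_{v,\ell}=\{(\tau,\xi):a_j=a,\ j\in\xi_{\phi_{ab}(\ell)}\}.$$
Then $\kappa=h|A|$, and each set has density $k/\kappa$ by biregularity. If a labeling satisfies all edges, take $\ell_{(j,a)}=\ell_a$. The point $(\tau,\xi)$ is covered once for each $j\in\xi_{\ell_b}$, which gives the YES case.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Fix $I$ and let $t=|I|/\kappa$. Inequality (4) is trivial for $t\ge T$, so assume $t<T$. Define lists $I_v=\{\ell:(v,\ell)\in I\}$ and put $n_\tau=\sum_j|I_{(j,a_j)}|$. A uniform test has $\mathbb En_\tau=ht$. Call $\tau$ *large* if $n_\tau>\beta h$. This has probability at most $\eta/3$.

A test that is not large *collides* at positions $j\ne j'$ if the lists at those positions contain labels with the same image at $b$. Fix $j,j'$ and label each $a$ by a random element of $I_{(j,a)}$. Label each $b$ by choosing a random neighbor $a'$ and taking the image of a random element of $I_{(j',a')}$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $(\beta h)^{-2}$ times the probability of a collision at $j,j'$. Hence some collision occurs with probability at most $h^2(\beta h)^2\delta=\eta/3$.

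Fix a test that is neither large nor colliding. The number of sets of $I$ covering $(\tau,\xi)$ is $\sum_s n_sX_s$, where $n_s$ counts the listed labels with image $s$. For uniform $\xi$, the $X_s$ are independent Bernoulli variables of mean $k/h$. By Jensen's inequality, replacing $n_sX_s$ with a sum of $n_s$ independent copies of $X_s$ cannot decrease the expectation of a concave function. The average over $\xi$ of the normalized summand in (4) is therefore at most
$$\tfrac1k\,\mathbb E\min\big(k,\mathrm{Bin}(n_\tau,k/h)\big)\le1-L(n_\tau/h)+n_\tau k^2/h^2 .$$
Here we used the total variation bound $n_\tau(k/h)^2$ for Poisson approximation. The last term is at most $\eta/3$. Averaging over tests and using the concavity of $1-L\geq 0$ proves (4). □

### B. Fully connected networks

**Theorem 1.** *Fix $k\ge1$, $r\ge2$ and $\epsilon>0$, and let all $m_i=k$.*

*(i) It is NP-hard to achieve ratio $c_{k,r}+\epsilon$ for problem (2).*

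*(ii) It is NP-hard to achieve ratio $c_k+\epsilon$ for hypothesis assignment, even with a complete graph, $n\ge m^2$, and scalar Gaussian models.*

*Proof.* Take the set system of Lemma 1. The hypotheses are its indices, and the agents are $\Omega\times[r]$. Under $\theta$, give weight one to each set $\{(x_1,1),\dots,(x_r,r)\}$ with $x_1,\dots,x_r\in S_\theta$. Write $s=k|\Omega|/\kappa$ for the common size of the sets.

In the YES case, give each of the $\kappa$ selected hypotheses the agents $S_\theta\times[r]$. This is feasible and has value $\kappa s^r$.

In the NO case, consider any assignment. Let $p_\theta$ be the fraction of $S_\theta\times[r]$ that tracks $\theta$. By the arithmetic–geometric mean inequality, the value is at most $s^r\sum_\theta p_\theta^r$. The storage limits and (4) give, for every $I$,
$$\sum_{\theta\in I}p_\theta\le\kappa\Big(\int_0^{|I|/\kappa}g(t)\,dt+\eta\Big).\tag{5}$$
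For $z\in[0,1]$, take $I=\{\theta:p_\theta>z\}$ and subtract $z|I|$:
$$\sum_\theta(p_\theta-z)^+\le\kappa\Big(\int_0^\infty(g(t)-z)^+dt+\eta\Big).$$
Every $p\in[0,1]$ satisfies $p^r=\int_0^1(p-z)^+\,r(r-1)z^{r-2}dz$. Integrating against this weight yields
$$\sum_\theta p_\theta^r\le\kappa(c_{k,r}+r\eta).\tag{6}$$
Taking $\eta<\epsilon/(2r)$ proves (i).

For (ii), take $r=2$. Under $\theta$, give sign $+1$ to $S_\theta\times\{1\}$, sign $-1$ to $S_\theta\times\{2\}$, and sign $0$ elsewhere. Add $m^2$ agents whose signs are all zero, and use the complete graph. Then $Q$ is the objective just analyzed. In the YES case, the added agents track one hypothesis each and provide coverage. Proposition 1 completes the proof. □

### C. General networks and scarce storage

On a general network, connectivity lets us impose a coverage loss repeatedly.

**Theorem 2.** *Fix $k\ge1$ and $c>0$. It is NP-hard to achieve ratio $c$ for hypothesis assignment on arbitrary connected graphs. This holds with all $m_i=k$, scalar Gaussian models, and $m$ bounded by a constant depending on $k$ and $c$.*

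*Proof.* Fix $0<\epsilon<\min(c,1)/3$, and set
$$\eta=\tfrac12e^{-1/\epsilon},\qquad d=\lceil\eta^{-1}\ln(1/\epsilon)\rceil .$$
Apply Lemma 1 with its parameter $k$ equal to one. In the NO case, any $t\kappa$ sets then cover at most a fraction $1-e^{-t}+\eta$ of $\Omega$. By duplicating points, assume $|\Omega|\ge1/\epsilon$. Assume also that every point lies in some set, since otherwise the answer is NO.

*Construction.* Let $\Theta=\mathbb Z_q^d\times[k]$. Consider words $\omega=(x_1,s_1)\cdots(x_a,s_a)$ of length $0\le a\le d$ over $\Omega\times\mathbb Z_q$. A hypothesis $\theta$ *fits* $\omega$ if $\theta_1=s_1,\dots,\theta_a=s_a$. Exactly $kq^{d-a}$ hypotheses do so. The network has three kinds of agents.

- Each word $\omega$ has a *port*, containing one agent $(\omega,\theta)$ for each $\theta$ that fits it.
- Each word of length $a<d$ has a *gate* $(\omega,v,\ell)$ of $q^{d-a-1}$ agents for every index $(v,\ell)$. The gate is completely joined to the port of $\omega$, and to the port of each child $\omega(x,s)$ with $x\in S_{v,\ell+s}$.
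- At length $d$, each port agent $(\omega,\theta)$ has a pendant neighbor. Under $\theta$, these two agents have signs $+1$ and $-1$.

All other signs are zero. The graph is connected and has polynomial size, and $Q\le Q^*:=m|\Omega|^d$.

*YES case.* At each word that it fits, $\theta$ takes its own port agent. At length $d$, it also takes the pendant neighbor. At length $a<d$, it takes one agent from each gate $(\omega,v,\ell_v-\theta_{a+1})$, $v\in[\kappa]$. Each gate receives exactly $kq^{d-a-1}$ requests, which we divide equally among its agents. The sets $S_{v,\ell_v}$ cover $\Omega$, so $\mathcal V(\theta)$ is connected. The assignment is feasible and has $Q=Q^*$.

*NO case.* Fix a feasible assignment. The *branch* of a word consists of the agents of that word and of all its extensions. Every edge leaving the branch of $\omega(x,s)$ ends in a gate $(\omega,v,\ell)$ with $x\in S_{v,\ell+s}$. Call these gates the *entrances* of the branch.

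A fitting pair $(\theta,\omega)$ is *live* if $\mathcal V(\theta)$ meets an entrance for every nonempty prefix of $\omega$. Let $\alpha_a$ be the fraction of fitting pairs of length $a$ that are live. This sequence is nonincreasing, with $\alpha_0=1$.

If $\theta$ earns a reward at a pair that is not live, connectivity confines $\mathcal V(\theta)$ to the branch of a nonempty word. It then earns at most $|\Omega|^{d-1}$ in total. Hence
$$Q\le(\alpha_d+1/|\Omega|)\,Q^* .$$

For a live pair of length $a<d$, let $t\kappa$ be the number of gates of $\omega$ met by $\mathcal V(\theta)$. At most a fraction $1-e^{-t}+\eta$ of its $|\Omega|$ fitting children are live. The gates of $\omega$ have total storage $\kappa kq^{d-a}$, which is $\kappa$ per fitting hypothesis. So the mean of $t$ over live pairs of length $a$ is at most $1/\alpha_a$. When $\alpha_a>0$, Jensen's inequality gives
$$\alpha_{a+1}\le\alpha_a\,(1-e^{-1/\alpha_a}+\eta).$$
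While $\alpha_a>\epsilon$, the last factor is at most $1-\eta$. Therefore $\alpha_d\le\epsilon$ and $Q\le2\epsilon Q^*$. Proposition 1 completes the proof. □

Even on a complete graph, a constant ratio requires some restriction on $m$.

**Proposition 2.** *Fix $k$ and let all $m_i=k$. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves a constant ratio for hypothesis assignment on complete graphs with vector Gaussian models and unrestricted $m\le nk$.*

*Proof.* Under that hypothesis, the largest number of edges spanned by $s$ vertices of a graph $H$ cannot be approximated within any constant factor in polynomial time [18]. Let the agents be the vertices of $H$, and take $m=nk-s+1$. For a distinguished hypothesis $\theta_0$, coverage forces $|\mathcal V(\theta_0)|\le s$. Any set of $s$ agents is feasible for $\theta_0$.

Use one independent observation coordinate for each edge of $H$. In that coordinate, give the two endpoints opposite signs under $\theta_0$, and set all other signs to zero. Divergence and entropy add over coordinates. By Proposition 1, $2F/M^2$ is within $4mn^4/M$ of the number of edges of $H$ inside $\mathcal V(\theta_0)$. Take $M$ polynomially large. □

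## IV. Rounding at the threshold

In this section we match Theorem 1. The starting point is the Lovász extension of (2), which is a linear program:
$$\Lambda=\max\Big\{\sum_{e,\theta}w_{e\theta}\min_{i\in e}y_{i\theta}\ :\ 0\le y_{i\theta}\le1,\ \sum_\theta y_{i\theta}\le m_i\Big\}.\tag{7}$$
Its value is at least that of every feasible assignment.

### A. Priority curve algorithm

Each hypothesis receives an independent uniform variable $U_\theta\in[0,1]$, shared by all agents. Agent $i$ maintains a curve $\pi_{i\theta}(u)$, meant as its probability of tracking $\theta$ when $U_\theta=u$. The curves are initialized from $\rho_0=0$ and, for $0<y\le1$,
$$\rho_y(u)=\max\{g(u/y),\gamma_y\},\qquad\text{where}\quad\int_0^1\rho_y=y-\tfrac23\,yL(1/y).\tag{8}$$
Such a level $\gamma_y$ exists. As it increases from $g(1/y)$ to $1$, the integral increases continuously from $y-yL(1/y)$ to $1$.

On the whole half-line, $g(u/y)^r$ would have exactly the desired integral $c_{k,r}y$. Restricting $g(u/y)$ to $[0,1]$ removes mass $yL(1/y)$, and (8) restores one third of it. Section VI shows that one third fits within the storage limits and repairs the loss.

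Divide $[0,1]$ into $\nu=\lceil2rn_w/\epsilon\rceil$ equal cells, where $n_w$ is the number of listed weights.

> **Algorithm 1: Priority curve assignment**
>
> **Input:** weights $w_{e\theta}$, limits $m_i$, accuracy $\epsilon$
>
> **Output:** sets $\Theta_i$ with $|\Theta_i|=m_i$
>
> 1. Compute an optimal solution $y$ of (7).
> 2. Initialize each $\pi_{i\theta}$ as a nonincreasing, rational-valued function that is constant on cells, with $0\le\pi_{i\theta}\le\rho_{y_{i\theta}}$ and $\int_0^1(\rho_{y_{i\theta}}-\pi_{i\theta})\le2/\nu$.
> 3. **for** $i=1,\dots,n$ **do**
>    - Store the scores $s_{i\theta}(u)=\sum_{e\ni i}w_{e\theta}\prod_{j\in e\setminus\{i\}}\pi_{j\theta}(u)$.
>    - Let $\Theta_i(U)$ be the $m_i$ hypotheses with largest $s_{i\theta}(U_\theta)$, breaking ties in a fixed order.
>    - Set $\pi_{i\theta}(u)\leftarrow\mathbb P(\theta\in\Theta_i(U)\mid U_\theta=u)$ for all $\theta$.
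> 4. Fix the cells of the $U_\theta$ one at a time, each time maximizing the conditional expectation of the objective. Return the sets $\Theta_i(U)$.

For the objective (1), the update in step 3 uses only the curves of one-hop neighbors.

**Theorem 3.** *Fix $r\ge2$. For problem (2) with $k=\min_im_i$, Algorithm 1 returns an assignment of value at least $(c_{k,r}-\epsilon)\Lambda$. It is deterministic and runs in time polynomial in the input size and $1/\epsilon$.*

The proof is in Section VI.

### B. Restoring connectivity and coverage

A *connected dominating set* is a connected set of agents that contains a neighbor of every other agent. All its supersets are connected.

**Corollary 1.** *Given $D$ disjoint connected dominating sets of $\mathcal G$, with $2m<Dk$, the ratio $(1-\frac{2m}{Dk})(c_k-\epsilon)$ is achievable in polynomial time for hypothesis assignment. On complete graphs with $n\ge m^2$ and all $m_i$ equal to a fixed $k$, every constant ratio below $c_k$ is achievable and every constant ratio above $c_k$ is NP-hard.*

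*Proof.* Run Algorithm 1 with $r=2$, and place each agent's hypotheses in numbered slots. Number the hypotheses, and identify $[D]\times[k]$ with $\mathbb Z_{Dk}$. For a shift $a\in\mathbb Z_{Dk}$, let $(b,s)$ be the pair corresponding to $\theta+a$. Write $\theta$ into slot $s$ of every agent in the $b$-th dominating set.

Distinct hypotheses overwrite distinct slots, so each $\mathcal V(\theta)$ now contains a connected dominating set. The assignment is therefore feasible. A given slot is overwritten for at most a fraction $m/(Dk)$ of the shifts, and each earned term of (1) depends on at most two slots. The best shift gives the stated ratio.

On a complete graph, the singletons give $D=n$, and $2m/(nk)\le2/\sqrt n$. Instances with bounded $n$ can be solved by enumeration. The hardness is Theorem 1(ii). □

## V. Assignment Examples

The threshold satisfies $1-c_k\sim1/\sqrt{\pi k}$. The table includes the storage limits $6$ and $300$ used in the experiments of [1]. Its values are worst-case ratios, not predictions for those experiments.

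| $k$ | 1 | 2 | 3 | 6 | 300 |
|---|---|---|---|---|---|
| $c_k$ | 0.500 | 0.625 | 0.688 | 0.774 | 0.967 |

*A small gap.* Take a triangle of agents with $k=1$, and three hypotheses that each reward a different edge with weight one. The optimum of (2) is $1$. Setting $y_{i\theta}=1/2$ at the endpoints of each rewarded edge gives $3/2$ in (7).

*The worst gap.* Let $m=h^2$ with $h\ge k$. Take $\Omega=\Theta^h$, and let $S_\theta$ be the set of tuples containing $\theta$. Build agents and weights as in Theorem 1(i), and put $\kappa=kh$. Setting $y_{i\theta}=k/h$ on $S_\theta\times[r]$ gives $\Lambda\ge\kappa|S_\theta|^r$.

As $h\to\infty$, we have $|S_\theta|=(1-o(1))k|\Omega|/\kappa$. If $|I|=t\kappa$, the number of entries of a random tuple that lie in $I$ is $\mathrm{Bin}(h,kt/h)$. Poisson approximation for bounded $t$, and the trivial bound for large $t$, give (5) with $\eta=o(1)$. By (6), the optimum is at most $(c_{k,r}+o(1))\Lambda$. With Theorem 3, this shows that the integrality ratio of (7) is exactly $c_{k,r}$, without any complexity assumption.

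*Standard rounding rules fall short.* Priority sampling [19] keeps the $k$ smallest values of $U_\theta/y_{i\theta}$. Let $k=1$, and let two agents put weight $y<1/3$ on a shared hypothesis and $1-y$ on distinct private ones. Both keep the shared hypothesis with probability $y/(3(1-y))<c_1y$.

Using exponential variables in place of the $U_\theta$ repairs this case but fails for large $k$. Let a hypothesis of weight one compete with infinitesimal weights totaling $k-1$. It is kept with probability $1-(1-1/k)^k$, which tends to $1-1/e$, whereas $c_k\to1$.

## VI. Proof of the Approximation Guarantee

We first prove a Gamma inequality. We use it to show that the curves (8) fit within the storage limits, then bound their value, and finally analyze Algorithm 1.

**Lemma 2.** *For integers $1\le j<k$ and reals $0<Y\le j$ and $\lambda\ge0$,*
$$\mathbb E(\Gamma_{k-j}-\lambda)^+\le\mathbb E((k-Y)W-\lambda)^++\tfrac23\,\mathbb E(YW-j)^+.\tag{9}$$

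*Proof.* Put $\alpha=1-Y/(2k)$ and
$$Z=\alpha\Gamma_k-j/2=(k-Y)W+\tfrac12(YW-j).$$
The positive part is subadditive, so it suffices to prove
$$\Delta(\lambda):=\mathbb E(\Gamma_{k-j}-\lambda)^+-\mathbb E(Z-\lambda)^+\le\tfrac16\,\mathbb E(YW-j)^+.\tag{10}$$
We have $\Delta(0)\le k-j-\mathbb EZ=(Y-j)/2\le0$, and $\Delta$ tends to zero at infinity. We may therefore assume that $\Delta$ has a positive maximum at some $\lambda>0$.

Let $f_s$ be the density of $\Gamma_s$, and put $x=(\lambda+j/2)/\alpha$. The conditions $\Delta'(\lambda)=0$ and $\Delta''(\lambda)\le0$ read
$$p:=\mathbb P(\Gamma_{k-j}>\lambda)=\mathbb P(\Gamma_k>x),\qquad f_{k-j}(\lambda)\le f_k(x)/\alpha .$$
Integration by parts gives $\mathbb E(\Gamma_s-u)^+=uf_s(u)+(s-u)\mathbb P(\Gamma_s>u)$. With $x_0=kj/Y\ge k$, it follows that
$$\begin{aligned}\Delta(\lambda)&=\lambda f_{k-j}(\lambda)-\alpha xf_k(x)+\tfrac12(Y-j)p\\&\le\Big(\frac\lambda\alpha-\alpha x\Big)f_k(x)=\frac Y{2k}\Big(x-\frac{x_0}\alpha\Big)f_k(x).\end{aligned}$$
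Now $x_0/\alpha\ge x_0(1+\frac Y{2k})=x_0+\frac j2\ge x_0+\frac12$. Writing $z=x-x_0$, we obtain
$$\Delta(\lambda)\le\frac Y{2k}\big(z-\tfrac12\big)f_k(x).\tag{11}$$
In particular, $z>0$.

The density $f_k$ decreases on $[x_0,\infty)$, and $f_k(x+u)\ge e^{-u}f_k(x)$ for $u\ge0$. Hence
$$\begin{aligned}\mathbb E(\Gamma_k-x_0)^+&\ge f_k(x)\Big(\int_0^zu\,du+\int_0^\infty(z+u)e^{-u}du\Big)\\&=f_k(x)\big(\tfrac12z^2+z+1\big)\ \ge\ 3\big(z-\tfrac12\big)f_k(x).\end{aligned}$$
The last step is $(z-2)^2+1\ge0$. Since $\mathbb E(YW-j)^+=\frac Yk\mathbb E(\Gamma_k-x_0)^+$, this and (11) give (10). □

**Lemma 3.** *Let $R_y(b)=\int_0^b\rho_y$ for $y,b\in[0,1]$.*

*(i) $R_y(b)$ is nondecreasing in $y$.*

*(ii) Let $K\ge k$ be an integer, and let $y_\theta\in[0,1]$ satisfy $\sum_\theta y_\theta\le K$. If the $X_\theta$ are independent Bernoulli variables with means $b_\theta$, then*
$$\mathbb E\min\Big(K,\sum_\theta X_\theta\Big)\ge\sum_\theta R_{y_\theta}(b_\theta).\tag{12}$$

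*Proof.* Zero values of $y$ can be discarded. For $y>0$, define
$$\Psi_y(b)=\mathbb E\min(yW,b)\quad(b<1),\qquad\Psi_y(1)=\tfrac13y+\tfrac23\,\mathbb E\min(yW,1).$$
Note that $\int_0^bg(u/y)\,du=\mathbb E\min(yW,b)$ and $\Psi_y(1)=y-\frac23\mathbb E(yW-1)^+$.

Let $b_y$ solve $g(b_y/y)=\gamma_y$. By (8), the concave function $R_y$ dominates $\Psi_y$, equals it on $[0,b_y]\cup\{1\}$, and is affine on $[b_y,1]$. So for each $b$ there is a random variable $\tilde b\in[0,1]$ with mean $b$ such that $R_y(b)=\mathbb E\Psi_y(\tilde b)$. For $y\le y'$,
$$R_y(b)=\mathbb E\Psi_y(\tilde b)\le\mathbb E\Psi_{y'}(\tilde b)\le\mathbb ER_{y'}(\tilde b)\le R_{y'}(b).$$
This proves (i).

For (ii), draw the variables $\tilde b_\theta$ independently, and then draw Bernoulli variables with those means. This leaves the joint law of the $X_\theta$ unchanged. It therefore suffices to prove (12), for all choices of means, with $\Psi$ in place of $R$.

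Couple the Gamma variables as partial sums, so that $\Gamma_K/K=\mathbb E[W\mid\Gamma_K]$. By Jensen's inequality, replacing $W$ with $\Gamma_K/K$ can only increase $\Psi$. We may thus assume $K=k$.

Let $J=\{\theta:b_\theta=1\}$, and put
$$j=|J|,\qquad Y=\sum_{\theta\in J}y_\theta\le j,\qquad\lambda=\sum_{\theta\notin J}b_\theta .$$
If $j\ge k$, the left side of (12) is $k$, which suffices because $\Psi_y\le y$. If $j<k$, then (3) bounds the left side below by
$$j+\mathbb E\min(\Gamma_{k-j},\lambda)=k-\mathbb E(\Gamma_{k-j}-\lambda)^+ .$$
Superadditivity of the minimum and subadditivity of the positive part give
$$\begin{aligned}\sum_\theta\Psi_{y_\theta}(b_\theta)&\le\mathbb E\min((k-Y)W,\lambda)+Y-\tfrac23\mathbb E(YW-j)^+\\&=k-\mathbb E((k-Y)W-\lambda)^+-\tfrac23\mathbb E(YW-j)^+.\end{aligned}$$
The two bounds coincide when $j=0$. Otherwise, Lemma 2 gives the required inequality between them. □

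**Lemma 4.** *For $r\ge2$ and $y\in[0,1]$, we have $\int_0^1\rho_y^r\ge c_{k,r}\,y$.*

*Proof.* The density of $W$ decreases on $[1,\infty)$, so $g$ is convex there. For $t\ge1$, the area under the tangent at $t$ gives $L(t)\ge g(t)^2/(2|g'(t)|)$. The function $\frac23g(t)L(t)-\int_t^\infty g^2$ therefore has derivative $\frac13(g^2-2|g'|L)\le0$. It vanishes at infinity, so it is nonnegative on $[1,\infty)$.

Let $y>0$ and $T=1/y\ge1$. Since $g$ decreases, it follows that
$$\int_T^\infty g^r\le\tfrac23\,g(T)^{r-1}L(T).\tag{13}$$
On $[0,1]$ we have $\rho_y(u)\ge g(u/y)\ge g(T)$. By (8), the difference $\rho_y(u)-g(u/y)$ has integral $\frac13yL(T)$. Convexity of the $r$-th power now gives
$$\int_0^1\rho_y^r\ge y\int_0^Tg^r+\tfrac r3\,y\,g(T)^{r-1}L(T).$$
By (13) and $r\ge2$, the right side is at least $y\int_0^\infty g^r$. □

*Proof of Theorem 3.* Consider the potential
$$\Phi=\sum_{e,\theta}w_{e\theta}\int_0^1\prod_{i\in e}\pi_{i\theta}(u)\,du .$$

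*Initial value.* Fix $e,\theta$, and let $y=\min_{i\in e}y_{i\theta}$. Integrating Lemma 3(i) over level sets shows that $\int s\,\rho_{y_{i\theta}}\ge\int s\,\rho_y$ for every nonnegative nonincreasing $s$. Replacing the factors one at a time gives
$$\int_0^1\prod_{i\in e}\rho_{y_{i\theta}}\ge\int_0^1\rho_y^{|e|}\ge\int_0^1\rho_y^r\ge c_{k,r}\,y .$$
Step 2 loses at most $2r/\nu$ in each such integral. Each weight is at most $\Lambda$, since it can be earned on its own. Thus initially $\Phi\ge(c_{k,r}-\epsilon)\Lambda$.

*The updates do not decrease $\Phi$.* If the current curves are nonincreasing, then so are the scores of agent $i$ and hence its new curves. All curves and scores therefore remain nonincreasing and constant on cells.

The part of $\Phi$ that depends on agent $i$ is $\sum_\theta\int s_{i\theta}\pi_{i\theta}$. The set $\{u:s_{i\theta}(u)>z\}$ is an initial interval, whose length we call $b_\theta(z)$. After the update, this part of $\Phi$ is the expected sum of the $m_i$ largest scores. By Lemma 3(ii), it equals
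$$\int_0^\infty\mathbb E\min\Big(m_i,\sum_\theta\mathbf 1[s_{i\theta}(U_\theta)>z]\Big)dz\ \ge\ \sum_\theta\int_0^\infty R_{y_{i\theta}}(b_\theta(z))\,dz=\sum_\theta\int_0^1s_{i\theta}\,\rho_{y_{i\theta}}.$$
Before the update, agent $i$ still had its initial curves $\pi_{i\theta}\le\rho_{y_{i\theta}}$. So $\Phi$ does not decrease.

*The expected objective is at least $\Phi$.* Condition on $U_\theta=u$. Each event $\{\theta\in\Theta_i(U)\}$ is increasing in the remaining coordinates, because raising them lowers the competing scores. Harris's inequality [20] states that increasing events under a product measure are positively correlated. Hence the final curves satisfy
$$\mathbb P(e\subseteq\mathcal V(\theta)\mid U_\theta=u)\ge\prod_{i\in e}\pi_{i\theta}(u).$$
Integrating and summing shows that the expected objective is at least $\Phi$. Step 4 returns a value at least this expectation.

*Running time.* The function $g(t)=e^{-kt}\sum_{a<k}(kt)^a/a!$ and its integral are explicit. Step 2 approximates the integral condition in (8) from below by bisection on the level. It then evaluates the curve at the right endpoints of the cells, rounds down, and takes running minima.

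For steps 3 and 4, fix the cell of $U_\theta$. The numbers of hypotheses that outrank $\theta$ at the agents of $e$ form a sum of independent vectors in $\{0,1\}^{e}$. This remains true after other cells are fixed. Dynamic programming computes its law exactly with at most $m^r$ states. All the resulting probabilities are multiples of $\nu^{-m}$, so their bit lengths are polynomial. □

## VII. Conclusion

For nonnegative rewards and each fixed storage limit $k$, hypothesis assignment on fully connected networks with $n\ge m^2$ has approximation threshold $1-\binom{2k}{k}4^{-k}$. The storage-only problem of rank $r$ has threshold $c_{k,r}$, which is also the integrality ratio of its Lovász relaxation. On arbitrary networks, the full problem admits no constant ratio unless P = NP. These results concern the diversity objective of [1] and make no claim about the estimator run afterwards. The best ratio on general networks, as a function of $n$ and $m$, remains open.
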